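# Optimally Robust Node Classification via Logarithmic Low-Pass Message Passing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-pass message passing (Wang et al., ICDM 2020) bounds the effect of edge attacks on a Graph Convolutional Network, regardless of the graph size and the feature magnitudes. With $L$ layers and weights of unit norm, however, the bound grows as $4^L$. Is this growth real, and how small can it be made? We show that the exact worst-case constant of the original filter is $3^L-1$. We then give a filter with the same passband and cost whose edge weights decay logarithmically with distance. Its constant is $(1+o(1))e^{\sqrt{8L}-2}$, and at every depth it is exactly optimal among all low-pass filters shared by the layers. When the filter may vary between layers, the optimal constant is $\exp(2\sqrt L+O(L^{1/3}))$.**

***Keywords*—Graph Convolutional Networks, Node Classification, Robustness, Lower Bounds**

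## I. INTRODUCTION

Graph Convolutional Networks (GCNs) [2] classify a node by repeatedly averaging its representation with those of its neighbors. A few well-chosen edges can change the prediction [3], and many empirical defenses fail against adaptive attacks [4]. This calls for guarantees that cover every attack within a budget.

Wang et al. [1] obtain such a guarantee with a low-pass filter. Differences between neighbors pass unchanged up to a length $R$, and longer differences are clipped. Their main theorem considers an adversary who modifies a fraction $\Delta$ of each node's edges. It bounds the change in every log-probability by

$$2R\frac{\Delta}{1+\Delta}\sum_{s=0}^{L-1}\|W^{(s)}\|\prod_{l=s+1}^{L-1}4\|W^{(l)}\|. \tag{1}$$

This bound is exponential in the depth even if all weight matrices have norm one.

Two effects compete here. Attenuation limits the error that a false edge injects. It also makes the edge weights depend on representations that the attack has already moved, which amplifies earlier errors. We determine the exact trade-off between the two.

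The main difficulty is the lower bound. The worst case of a single layer need not recur in the next, and a general filter need not have any useful formula. We construct graphs on which every filter behaves like one that depends only on distance, and on which the amplification recurs at every layer.

Our contributions are as follows. Constants refer to weights of norm at most one and are defined in Section III-C.

- **Exact Analysis of Clipping:** For the model of [1], the factor 4 can be replaced by 3, and the exact constant is $3^L-1$ (Theorems 1–3).
- **Logarithmic Low-Pass Message Passing:** Changing only the edge-weight formula lowers the constant to $\sqrt L\,e^{2\sqrt L}$ (Theorem 2).
- **Optimality:** Our filters attain the exact minimum among filters shared by all layers (Theorem 3). Among layer-dependent filters, the exponent $2\sqrt L$ is optimal, including the coefficient 2 (Theorem 4).

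## II. RELATED WORK

The closest work is [1], whose model and layer-by-layer analysis we follow. Its aggregation has the form of centered clipping, which is also used in Byzantine-robust optimization [5]. Soft Medoid [6] guarantees a breakdown point for one aggregation. RUNG [7] reweights edges by distance and proves that its layers decrease an energy. These results do not determine the worst-case deviation of a deep network.

Stability bounds are known for graph convolutions [8], [9], and more recently for GINs and attention networks [10]. Some are linear in the depth, but they scale with the feature magnitudes, a dependence that low-pass filtering removes. Certificates such as [11] are computed for a given graph and model. Boudou et al. [12] show that non-affine gradient aggregation cannot preserve monotonicity, a related obstruction in convex learning.

We use two classical ideas. Spreading a change over logarithmically many scales to keep distortion small is familiar from John's work on near-isometries [13]. The Ramsey argument in Lemma 5 is the spreading-model construction of Brunel and Sucheston [14]. To our knowledge, neither subexponential guarantees nor matching lower bounds were previously known for low-pass message passing.

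## III. PROBLEM DEFINITION

### A. Preliminaries

Graphs are finite, undirected and unweighted. The neighborhood $\mathcal N_i$ includes $i$, and $d_i=|\mathcal N_i|$. As in [1], vectors are rows, $\|v\|$ is the $\ell_1$ norm, and the norm of a matrix is the largest norm of its rows. Thus $\|vW\|\le\|v\|\|W\|$. Layers are indexed by $0,\dots,L-1$, and $w_l=\|W^{(l)}\|$.

### B. Graph Convolutional Networks

A **low-pass filter** of radius $R$ consists of a map $\phi:\mathbb R^n\to\mathbb R^n$ for each width $n$, such that:

- **(F1)** $\phi(v)=v$ whenever $\|v\|\le R$.
- **(F2)** $\phi(-v)=-\phi(v)$, and each coordinate of $\phi(v)$ lies between $0$ and the same coordinate of $v$.
- **(F3)** $\phi$ is Lipschitz, with a constant independent of $n$.

Condition (F1) defines the passband, within which neighbors are averaged as in a row-normalized GCN. Condition (F2) says that edge weights are symmetric and lie in $[0,1]$. They may differ between coordinates and depend on all of $v$.

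Given filters $\Phi=(\phi^{(0)},\dots,\phi^{(L-1)})$ and features $H^{(0)}=X$, the rows of $H^{(l+1)}$ are

$$h_i^{(l+1)}=\sigma\Big(\Big[h_i^{(l)}+\frac1{d_i}\sum_{j\in\mathcal N_i}\phi^{(l)}\big(h_j^{(l)}-h_i^{(l)}\big)\Big]W^{(l)}\Big), \tag{2}$$

where $\sigma$ is ReLU. The predictions are $P=\mathrm{softmax}(H^{(L)})$. The model of [1] uses $\phi(v)=Rv/\max(R,\|v\|)$.

### C. Adversarial Attack and Our Target

The adversary adds and deletes edges, while features and weights stay fixed. A check accent marks attacked quantities, and $D_l=\|H^{(l)}-\check H^{(l)}\|$. An attack has **size at most** $\tau\in[0,1]$ if

$$|\mathcal N_i\cap\check{\mathcal N}_i|\ge(1-\tau)\max(d_i,\check d_i)\quad\text{for all } i.$$

Equivalently, the uniform distributions on $\mathcal N_i$ and $\check{\mathcal N}_i$ are within total variation distance $\tau$.

At a node with $a$ additions and $r$ deletions, this distance equals $\max(a,r)/\max(d_i,\check d_i)$. The budget $a+r\le\Delta d_i$ of [1], with $\Delta<1$, therefore permits $\tau=\Delta$. If edges are only added, it permits $\tau=\Delta/(1+\Delta)$.

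Our target is the **robustness constant** $K_L(\Phi)$, the least $K\in[0,\infty]$ such that

$$|\log\check P_{ic}-\log P_{ic}|\le KR\tau$$

for all graphs, widths, features, weights with $w_l\le1$, attacks of size at most $\tau$, nodes $i$ and classes $c$. We write $K_L(\phi)$ when all layers share the filter $\phi$.

An attack of size at most $\tau$ respects the budget $\Delta=2\tau/(1-\tau)$, and our lower bounds use $\tau\to0$. They therefore lose only a factor of 2 when stated in terms of $\Delta$.

## IV. LOGARITHMIC LOW-PASS MESSAGE PASSING

We first define the filters and prove their guarantees. We then prove matching lower bounds, and discuss their scope and the computational cost.

### A. Logarithmic Edge Weights

For $T\ge1$, define $\phi_T(v)=b_T(\log(\|v\|/R))\,v$ and $\phi_T(0)=0$, where

$$b_T(t)=\begin{cases}1,&t\le0,\\ 1-t/T,&0\le t\le T-1,\\ e^{T-1-t}/T,&t\ge T-1.\end{cases} \tag{3}$$

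The choice $T=1$ is the filter of [1].

The function $b_T$ takes values in $[0,1]$ and is $(1/T)$-Lipschitz. Moreover, $e^tb_T(t)$ increases until $t=T-1$ and is constant afterwards. Hence

$$\sup_v\|\phi_T(v)\|=RM_T,\qquad M_T=e^{T-1}/T. \tag{4}$$

A larger $T$ allows longer messages but makes the edge weights less sensitive.

### B. Provable Robustness

We begin with one edge, treating a node's own state and the incoming message together.

**Lemma 1.** *If $\|x-x'\|\le D$ and $\|y-y'\|\le D$, then*

$$\|x+\phi_T(y-x)-x'-\phi_T(y'-x')\|\le(1+2/T)D.$$

*Proof:* Put $v=y-x$ and $v'=y'-x'$, and let $\beta,\beta'\in[0,1]$ be their edge weights. By symmetry, assume $\|v\|\le\|v'\|$. The vector to be bounded equals

$$(1-\beta')(x-x')+\beta'(y-y')+(\beta-\beta')v.$$

The first two terms contribute at most $D$. The third vanishes if $v=0$. Otherwise,

$$|\beta-\beta'|\,\|v\|\le\frac{\|v\|}T\log\frac{\|v'\|}{\|v\|}\le\frac{\|v'\|-\|v\|}T\le\frac{2D}T.\qquad\blacksquare$$

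Taking $x=x'$ gives (F3), so $\phi_T$ is a low-pass filter. In the rest of this subsection, layer $l$ uses $\phi_{T_l}$ and the attack has size at most $\tau$.

**Lemma 2.** *With $\kappa_l=1+2(1-\tau)/T_l$, we have*

$$D_{l+1}\le w_l\,(\kappa_lD_l+2RM_{T_l}\tau).$$

*Proof:* The bracket in (2) is the mean of $h_i+\phi_{T_l}(h_j-h_i)$ over a uniform $j\in\mathcal N_i$. Couple $j$ with a uniform $j'\in\check{\mathcal N}_i$ so that they agree on an event of probability $1-\tau$.

On this event, the clean and attacked terms differ by at most $(1+2/T_l)D_l$, by Lemma 1. Elsewhere they differ by at most $D_l+2RM_{T_l}$, by (4). Take expectations, multiply by $w_l$, and use that ReLU is 1-Lipschitz. ∎

**Theorem 1.** *For arbitrary weights,*

$$\|H^{(L)}-\check H^{(L)}\|\le2R\tau\sum_{s=0}^{L-1}M_{T_s}w_s\prod_{l=s+1}^{L-1}\kappa_lw_l. \tag{5}$$

*Proof:* Iterate Lemma 2 from $D_0=0$. ∎

For $T_l=1$ and edge additions, (5) is (1) with 4 replaced by $3-2\tau$. With deletions, take $\tau=\Delta$. Every term with $s<L-1$ still improves on (1), because $(1+\Delta)(3-2\Delta)<4$.

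The remaining term of (1) needs a correction for deletions. Take $L=1$, $W^{(0)}=1$ and a large complete graph with scalar features. Give a fraction $\Delta$ of the nodes the feature $0$ and the rest $2R$. Disconnecting one node from the first group moves its representation by $2R\Delta-o(1)$, which exceeds $2R\Delta/(1+\Delta)$.

**Theorem 2.** *The right side of (5) also bounds $|\log\check P_{ic}-\log P_{ic}|$ for all $i,c$. In particular,*

$$K_L(\phi_T)\le C_L(T):=e^{T-1}\big((1+2/T)^L-1\big),$$

*and the schedule $T_l=2\sqrt{l+1}$ gives $K_L(\Phi)\le\sqrt L\,e^{2\sqrt L}$.*

*Proof:* Every partial derivative of $z\mapsto z_c-\log\sum_{c'}e^{z_{c'}}$ lies in $[-1,1]$. This map is therefore 1-Lipschitz in $\ell_1$, which proves the first claim. Summing a geometric series gives $2M_T\sum_{k<L}(1+2/T)^k=C_L(T)$.

For the schedule,

$$\prod_{l>s}\kappa_l\le\exp\Big(\sum_{k=s+2}^Lk^{-1/2}\Big)\le e^{2\sqrt L-T_s}.$$

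Hence $K_L(\Phi)\le e^{2\sqrt L-1}\sum_{s<L}(s+1)^{-1/2}\le\sqrt L\,e^{2\sqrt L}$. ∎

### C. Matching Lower Bounds

Fix arbitrary low-pass filters $\Phi$ with a common Lipschitz constant $\Lambda$. Write $K=K_L(\Phi)$, which we may assume is finite.

We reserve one coordinate for a bias. Thus, in this subsection, $\phi^{(l)}$ on $\mathbb R^n$ means the filter of width $n+1$ restricted to $\mathbb R^n\times\{0\}$. This subspace is invariant by (F2).

For signed permutation matrices $U_0,\dots,U_{L-1}$, put $\psi_l(v)=\phi^{(l)}(vU_l)U_l^{-1}$. For a stochastic matrix $Q$ on a finite set, consider the recursion

$$z_x^{(l+1)}=z_x^{(l)}+\sum_{x'}Q_{xx'}\,\psi_l\big(z_{x'}^{(l)}-z_x^{(l)}\big). \tag{6}$$

We first show that networks on undirected graphs can simulate it.

**Lemma 3.** *Suppose corresponding rows of $Q$ and $\check Q$ are within total variation distance $\theta$. Started from the same states, their recursions satisfy*

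$$|\langle\mathbf 1,z_x^{(L)}-\check z_x^{(L)}\rangle|\le KR\theta.$$

*Proof:* First suppose that $Q$ and $\check Q$ average over the neighborhoods of two graphs. Let $B$ be large and set $q_l=4nB\,2^{L-l}$. Use the features $(z_x^{(0)}U_0+B\mathbf 1,\,q_0)$. For $l<L-1$, define $W^{(l)}$ by

$$(p,q)\mapsto\Big(pU_l^{-1}U_{l+1}+\frac{qB}{q_l}\big(\mathbf 1-\mathbf 1U_l^{-1}U_{l+1}\big),\ \frac q2\Big).$$

Define $W^{(L-1)}$ by $(p,q)\mapsto(\langle\mathbf 1,pU_{L-1}^{-1}\rangle+q,\,0)$. All these matrices have norm at most one.

For large $B$, ReLU acts as the identity, and induction gives $h_x^{(l)}=(z_x^{(l)}U_l+B\mathbf 1,\,q_l)$ for $l<L$. The two logits are $\langle\mathbf 1,z_x^{(L)}\rangle+B'$ and $0$, where $B'\ge7nB$ is the same in both graphs. As $B\to\infty$, the difference $\log\check P_{x2}-\log P_{x2}$ tends to $\langle\mathbf 1,z_x^{(L)}-\check z_x^{(L)}\rangle$. This proves the claim for graphs.

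In general, continuity lets us assume that all entries of $Q$ and $\check Q$ are multiples of $1/\rho$ for an integer $\rho$. For a large integer $N$, create nodes $(x,k,a)$ with type $x$, level $0\le k\le L$ and index $1\le a\le\rho N^k$. Give each node the initial state of its type. For $k<L$, join $(x,k,a)$ to $(x',k+1,a')$ exactly when $a'\le\rho N^{k+1}Q_{xx'}$. Make level $L$ a clique. Build the attacked graph in the same way from $\check Q$.

A node at level $k<L$ has $\rho N^{k+1}$ neighbors at the next level, with types distributed according to its row of the matrix. Its other neighbors form a vanishing fraction as $N\to\infty$. At level $L$, all but a vanishing fraction of the neighbors lie in the clique. The attack therefore has size at most $\theta+o(1)$.

By (F2), all states remain in a fixed box. By continuity and induction on $l$, the time-$l$ states of nodes $(x,k,a)$ with $k+l\le L$ converge uniformly to $z_x^{(l)}$, and likewise in the attacked graph. Apply the first part at level 0. ∎

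The conclusion of Lemma 3 is invariant under rescaling, so we now take $R=1$.

Let $\bar\phi_n^{(l)}=\mathbb E\psi_l$, with $U_l$ uniformly random. This map satisfies (F1)–(F3) and commutes with signed permutations. Embed $\mathbb R^k$ in $\mathbb R^n$ by appending zeros. By Arzelà–Ascoli and diagonalization, along some sequence of widths these maps converge locally uniformly on every $\mathbb R^k$. The limits $\bar\phi^{(l)}$ retain all these properties on finitely supported vectors.

Put $g_l(v)=\langle\mathbf 1,\bar\phi^{(l)}(v)\rangle$. Let $f_\nu$ denote the vector with entries $1/\nu$ in its first $\nu$ coordinates and zeros elsewhere. The next lemma turns finite differences of $g_l$ into amplification across all layers.

**Lemma 4.** *Fix $\eta>0$ and real numbers $F_l,\gamma_l$. Suppose that for every $\epsilon>0$ there are integers $n_0\ge\dots\ge n_L\ge1$, a vector $y\in\mathbb R^{n_L}$, and finitely valued random vectors $v_k\in\mathbb R^{n_k}$ such that, with $u_k=f_{n_{k+1}}-f_{n_k}$,*

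$$|g_l(y)-F_l|<\epsilon,\qquad\Big|\mathbb E\,\frac{g_l(v_k+\eta u_k)-g_l(v_k)}\eta-\gamma_l\Big|<\epsilon \tag{7}$$

*for all $k,l<L$. Then*

$$K\ge2\sum_{s<L}F_s\prod_{l>s}(1+\gamma_l).$$

*Proof:* **Step 1: passing to derivatives.** Let $\chi_k$ be the indicator vector of the first $n_k$ coordinates. Choose $n\ge n_0$ so that (7) still holds with $\bar\phi_n^{(l)}$ in place of $\bar\phi^{(l)}$. On $\mathbb R^{n_k}$, (F2) lets us replace $\mathbf 1$ by $\chi_k$ in the inner product.

Call $v\in\mathbb R^n$ *regular* if every $\phi^{(l)}$ is differentiable at every signed permutation of $v$. Almost all points are regular, by Rademacher's theorem. By Fubini's theorem, an arbitrarily small translation of $v_k$ makes almost every point of each segment $[v_k,v_k+\eta u_k]$ regular. A small enough translation preserves the strict inequalities.

Each difference quotient is then an average of directional derivatives at regular points. The mean of a bounded random vector in $\mathbb R^L$ is a convex combination of finitely many of its values. Hence there is a finitely valued, regular random vector $\tilde v_k$ such that

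$$\gamma_{kl}:=\mathbb E\langle\chi_k,\partial\bar\phi_n^{(l)}(\tilde v_k)[u_k]\rangle$$

satisfies $|\gamma_{kl}-\gamma_l|<\epsilon$ for every $l$. Here $\partial\phi(v)[u]$ is the derivative at $v$ applied to $u$. Define $\lambda_{kl}$ by the same formula with $f_{n_{k+1}}$ in place of $u_k$. Then $|\lambda_{kl}|\le\Lambda$.

**Step 2: the tree.** We build a tree of depth $L$. Each node $x$ at depth $k$ has a position $z_x$ and a label $\pi_x$, which is a permutation of $f_{n_k}$. The root has position $0$ and label $f_{n_0}$.

Let $\Gamma_x$ be the set of signed permutations $V$ with $f_{n_k}V=\pi_x$. A uniform $V\in\Gamma_x$ maps the first $n_k$ coordinates uniformly onto the support of $\pi_x$ and gives the others random signs. Therefore

$$\mathbb E_V[uV]=\langle\chi_k,u\rangle\,\pi_x\qquad\text{for all }u\in\mathbb R^n. \tag{8}$$

If $k<L$, give $x$ one child for each value $v$ of $\tilde v_k$, each $V\in\Gamma_x$ and each sign. This child has position $z_x\pm vV$ and label $f_{n_{k+1}}V$. A *random child* is obtained by drawing $\tilde v_k$, a uniform $V$ and a uniform sign independently.

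For each $V\in\Gamma_x$, also attach two auxiliary nodes to $x$: a positive sink at $z_x+yV$ and a negative sink at $z_x-yV$.

Let $Q^+_\theta$ move from $x$ to a random child with probability $1-\theta$, and to a uniform positive sink of $x$ with probability $\theta$. Define $Q^-_\theta$ using the negative sinks. Sinks and nodes at depth $L$ are absorbing. Corresponding rows of the two matrices are within total variation distance $\theta$.

**Step 3: amplification.** Start (6) from these positions. At $\theta=0$ no node moves, because every $\psi_l$ is odd.

Let $\xi_x^{(l)}$ be the right derivative of $z_x^{(l)}$ at $\theta=0$ under $Q_\theta^+$. All parent–child differences are regular, and the sink terms carry a factor $\theta$. By induction the derivative exists, with $\xi_x^{(0)}=0$ and, for non-absorbing $x$,

$$\xi_x^{(l+1)}=\xi_x^{(l)}+\mathbb E_{x'}\,\partial\psi_l(z_{x'}-z_x)\big[\xi_{x'}^{(l)}-\xi_x^{(l)}\big]+\mathbb E_V\psi_l(yV), \tag{9}$$

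where $x'$ is a random child. Under $Q_\theta^-$ the derivative is $-\xi_x^{(l)}$. Lemma 3 thus gives $2\langle\mathbf 1,\xi_{\rm root}^{(L)}\rangle\le K$ for every choice of the $U_l$.

Now draw the $U_l$ independently and uniformly. The vectors $\xi^{(l)}$ depend only on $U_0,\dots,U_{l-1}$, so they are independent of $\psi_l$. Their means therefore satisfy (9) with $\bar\phi_n^{(l)}$ in place of $\psi_l$.

Since $\bar\phi_n^{(l)}$ commutes with signed permutations,

$$\partial\bar\phi_n^{(l)}(\pm vV)[uV]=\big(\partial\bar\phi_n^{(l)}(v)[u]\big)V.$$

Together with (8), this shows by induction that $\mathbb E\xi_x^{(l)}=\delta_k^{(l)}\pi_x$ at every depth $k\le L-l$, where $\delta_k^{(0)}=0$ and

$$\delta_k^{(l+1)}=(1+\gamma_{kl})\delta_k^{(l)}+\lambda_{kl}\big(\delta_{k+1}^{(l)}-\delta_k^{(l)}\big)+\langle\mathbf 1,\bar\phi_n^{(l)}(y)\rangle. \tag{10}$$

Define $\delta^{(0)}=0$ and $\delta^{(l+1)}=(1+\gamma_l)\delta^{(l)}+F_l$. Induction in (10) gives $\delta_k^{(l)}=\delta^{(l)}+O(\epsilon)$, with a constant depending only on $L$, $\Lambda$ and the numbers $F_l,\gamma_l$. Hence $K\ge2\delta_0^{(L)}=2\delta^{(L)}+O(\epsilon)$. Let $\epsilon\to0$. ∎

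We next show that suitable finite differences exist for every filter. They are governed by a scalar profile, which plays the role of $b_T$ in (3).

**Lemma 5.** *There are profiles $b^{(l)}:[0,\infty)\to[0,1]$ with $b^{(l)}(0)=1$ such that, for all $r,t\ge0$ and $\omega>0$,*

$$K\ge2\sum_{s<L}e^rb^{(s)}(r)\prod_{l>s}\Big(1+2\,\frac{b^{(l)}(t)-b^{(l)}(t+\omega)}\omega\Big). \tag{11}$$

*Equal filters have equal profiles, and the profile of $\phi_T$ is $b_T$.*

*Proof:* **Step 1: the profiles.** Fix $\eta\in(0,1/2]$. For factorials $\nu_1<\dots<\nu_m$, let $\tilde f_p$ be the uniform probability vector on the block of coordinates $(\nu_{p-1},\nu_p]$, where $\nu_0=0$. Then $\|\tilde f_p-f_{\nu_p}\|=2\nu_{p-1}/\nu_p$, which tends to zero as $\nu_1\to\infty$.

Symmetry and (F2) give, for all signs $\varepsilon_p$,

$$\bar\phi^{(l)}\Big(\eta\sum_p\varepsilon_p\tilde f_p\Big)=\eta\sum_p\varepsilon_pa_p\tilde f_p,$$

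with coefficients $a_p\in[0,1]$ that do not depend on the signs.

Ramsey's theorem states that every finite coloring of the $m$-subsets of an infinite set is constant on the $m$-subsets of some infinite subset. Color the tuples by their coefficients, rounded to a given precision, and diagonalize over $m$ and the precision. This yields an infinite set $\mathcal S$ of factorials on whose tuples each $a_p$ converges, as $\nu_1\to\infty$, to a limit $a_l(p,m)$. By (F3),

$$g_l\Big(\eta\sum_{p=1}^m\varepsilon_pf_{\nu_p}\Big)\longrightarrow\eta\sum_{p=1}^m\varepsilon_pa_l(p,m) \tag{12}$$

as $\nu_1\to\infty$, uniformly over $m$-tuples from $\mathcal S$.

Put $A_l(m)=\frac1m\sum_pa_l(p,m)$ and $m(t)=2\lfloor e^t/(2\eta)\rfloor$. By (F1), $A_l(m(0))=1$. Let $(b^{(l)})_l$ be a joint cluster point, as $\eta\to0$, of the functions $t\mapsto A_l(m(t))$ under pointwise convergence. It exists by Tychonoff's theorem.

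Equal filters give equal profiles by construction. For $\phi_T$ we have $a_l(p,m)=b_T(\log(\eta m))$, so its profile is $b_T$.

**Step 2: the finite differences.** Fix $r,t,\omega$, and let $\eta$ be small enough that $m_0:=m(t)<m_1:=m(t+\omega)$. Choose all integers below from a far tail of $\mathcal S$.

Let $y=\eta\sum_{p=1}^{m(r)}f_{\nu_p}$ for one tuple. By (12), $g_l(y)$ approaches $F_l=\eta\,m(r)A_l(m(r))$. Choose $n_L<\dots<n_0$ with $y\in\mathbb R^{n_L}$, leaving at least $m_1$ elements of the tail below $n_L$ and between consecutive $n_k$.

To define $v_k$, draw $m\in\{m_0+2,m_0+4,\dots,m_1\}$ with probability $1/(Z(m-2))$, where $Z$ normalizes. Draw $p$ uniformly from $\{1,\dots,m-1\}$. Choose an $m$-tuple with $\nu_p=n_{k+1}$ and $\nu_m=n_k$, and set

$$v_k=\eta\Big(\sum_{q\ne p}f_{\nu_q}-f_{\nu_p}\Big).$$

Then $v_k+\eta u_k=\eta\sum_{q\ne p,m}f_{\nu_q}$. By (12), the difference quotient in (7) approaches

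$$(m-2)A_l(m-2)-mA_l(m)+2a_l(p,m).$$

The mean of $a_l(p,m)$ over $p<m$ is within $1/(m-1)$ of $A_l(m)$. Averaging over $p$ therefore gives $(m-2)(A_l(m-2)-A_l(m))$, up to an error of $2/m_0$. The average over $m$ telescopes. Thus Lemma 4 applies with numbers $\gamma_l$ satisfying

$$\Big|\gamma_l-\frac{A_l(m_0)-A_l(m_1)}Z\Big|\le\frac2{m_0}.$$

As $\eta\to0$, we have $m_0\to\infty$, $Z\to\omega/2$ and $\eta\,m(r)\to e^r$. Passing to the cluster point proves (11). ∎

We can now solve the case of a single filter shared by all layers, which is the setting of [1].

**Theorem 3.** *For all $L\ge1$ and $T\ge1$, we have $K_L(\phi_T)=C_L(T)$. In particular, the filter of [1] has constant exactly $3^L-1$. Over all low-pass filters,*

$$\min_\phi K_L(\phi)=\min_{T\ge1}e^{T-1}\big((1+2/T)^L-1\big).$$

*As $L\to\infty$, this minimum is $(1+o(1))\,e^{\sqrt{8L}-2}$.*

*Proof:* Let $b$ be the profile of $\phi$, and put $M=\sup_re^rb(r)\ge1$. With $t=0$, every factor in the products in (11) is at least one. So $K<\infty$ implies $M<\infty$, and then $M=M_T$ for a unique $T\ge1$.

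We have $b(\omega)\le Me^{-\omega}$. If $T>1$, take $\omega=T-1$ to get

$$\frac{b(0)-b(\omega)}\omega\ge\frac{1-1/T}{T-1}=\frac1T.$$

If $T=1$, the quotient is at least $(1-e^{-\omega})/\omega$, which tends to $1$ as $\omega\to0$. In both cases, taking the supremum over $r$ in (11) gives

$$K_L(\phi)\ge2M_T\sum_{k<L}(1+2/T)^k=C_L(T).$$

For $\phi=\phi_T$, the profile gives $M=M_T$, so Theorem 2 yields equality. The minimum over $T$ exists because $C_L$ is continuous and $C_L(T)\ge2LM_T\to\infty$.

For the asymptotics, the last inequality excludes $T>L^{3/4}$. For smaller $T$, the term $-1$ in $C_L(T)$ is uniformly negligible. Also, $\log(1+2/T)\ge2/(T+1)$, and the difference is $O(T^{-3})$. Finally, $T-1+2L/(T+1)\ge\sqrt{8L}-2$, with equality at $T=\sqrt{2L}-1$. ∎

For the filter of [1], exponential growth already occurs at width four. In Steps 2 and 3 of Lemma 4, take all $n_k=n\ge3$ and $\tilde v_k=(1,-\epsilon,\dots,-\epsilon)$, and use $y=(-1)^kf_n$ at depth $k$. Then $\gamma_{kl}=0$, and $\lambda_{kl}\to2-2/n$ as $\epsilon\to0$. In this limit (10) gives $\delta_k^{(l)}=(-1)^k\delta^{(l)}$ with $\delta^{(l+1)}=1-(3-4/n)\delta^{(l)}$. The constant at width $n+1$ is therefore $\Omega((3-4/n)^L)$.

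Finally, the schedule in Theorem 2 has the best possible exponent.

**Theorem 4.** *Over all sequences of low-pass filters,*

$$e^{2\sqrt L-O(L^{1/3})}\le\inf_\Phi K_L(\Phi)\le\sqrt L\,e^{2\sqrt L}.$$

*Proof:* The upper bound is Theorem 2. For the lower bound, let $L\ge2$, $\omega=4L^{1/3}$ and $S(t)=\sum_lb^{(l)}(t)$. Then $S(0)=L$, and all factors in the products in (11) lie in $[1/2,3/2]$.

Suppose $S(t)\ge1$, and let $s$ be the first layer with $b^{(s)}(t)\ge1/L$. Then $\sum_{l\le s}b^{(l)}(t)\le2$. Set $r=t$ in (11) and keep only the term $s$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\log K\ge t-\log L+\frac2\omega\big(S(t)-S(t+\omega)-2\big)-\frac{4L}{\omega^2}.$$

Put $Y=\log K+\log L+4/\omega+4L/\omega^2$. We have shown that

$$S(t)-S(t+\omega)\le\frac\omega2(Y-t)\qquad\text{whenever }S(t)\ge1.$$

This inequality cannot hold at every multiple of $\omega$, since $S$ would then be unbounded. Let $J$ be the first integer with $S(J\omega)<1$. Summing over $t=0,\omega,\dots,(J-1)\omega$ gives

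$$L-1<\frac\omega2\sum_{j\ge0}\max(Y-j\omega,0)\le\frac{(Y+\omega)^2}4.$$

The first inequality forces $Y>0$, so $Y>2\sqrt{L-1}-\omega$. Hence $\log K\ge2\sqrt L-O(L^{1/3})$. ∎

### D. Scope of the Lower Bounds

Theorems 3 and 4 concern edge weights computed from the current representations, as in [1]. This hypothesis is necessary. In the spirit of feature-based edge pruning [15], one can instead compute the weights from the graph-free sequence $\bar H^{(0)}=X$, $\bar H^{(l+1)}=\sigma(\bar H^{(l)}W^{(l)})$.

**Proposition 1.** *Replace the messages in (2) by $\beta_{ij}^{(l)}(h_j^{(l)}-h_i^{(l)})$, where $\beta_{ij}^{(l)}=R/\max(R,\|\bar h_j^{(l)}-\bar h_i^{(l)}\|)$. If all $w_l\le1$, then $D_L\le L(L+1)R\tau$.*

*Proof:* Suppose $\|H^{(l)}-\bar H^{(l)}\|\le lR$. Omitting the layer index,

$$h_i+\beta_{ij}(h_j-h_i)-\bar h_i=(1-\beta_{ij})(h_i-\bar h_i)+\beta_{ij}(h_j-\bar h_j)+\beta_{ij}(\bar h_j-\bar h_i).$$

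This vector has norm at most $(l+1)R$. The assumption thus holds at every layer by induction, in both graphs. The attack does not change $\beta_{ij}$, so the coupling of Lemma 2 gives $D_{l+1}\le D_l+2(l+1)R\tau$. ∎

This rule gives up the passband (F1). It can suppress an edge whose endpoints have become close, and its weights never reflect what message passing has computed.

### E. Complexity Analysis

Evaluating (3) takes one distance and a constant number of scalar operations per edge. A layer of width $n$ therefore spends $O(n)$ time per edge on its weights, as in [1]. No trainable parameters are added.

## V. NUMERICAL COMPARISON

Table I evaluates the guarantees for edge additions, where $\tau=\Delta/(1+\Delta)$. The entries come from the formulas above. We have not run experiments and make no claim about classification accuracy.

Table I: Coefficient of $R\tau$ for weights of unit norm (rounded).

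| $L$ | Bound (1) of [1] | Filter of [1], exact | Filter $\phi_T$, exact |
|---|---|---|---|
| 2 | 10 | 8 | 7.3 ($T=\sqrt2$) |
| 3 | 42 | 26 | 19.0 ($T=2$) |
| 8 | 43,690 | 6,560 | 433 ($T=3$) |
| 16 | $2.9\times10^9$ | $4.3\times10^7$ | $1.2\times10^4$ ($T=5$) |
| 32 | $1.2\times10^{19}$ | $1.9\times10^{15}$ | $1.3\times10^6$ ($T=7$) |

These constants describe sensitivity to small attacks. For large attacks one can also take $\tau=1$ in (5), which gives $D_L\le2RM_TL$. The graphs and widths used to approach the exact constants are very large, so a particular network may admit a smaller certificate.

## VI. CONCLUSION

We determined how the robustness of low-pass message passing depends on depth. Clipping has the exact constant $3^L-1$. Logarithmic edge weights attain the exact minimum among shared filters, and a simple schedule attains the optimal exponent $2\sqrt L$ among layer-dependent filters. It remains open to find the optimal constants at a fixed width or degree, and for aggregations such as medians that do not average pairwise messages.
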